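\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ve}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cco}{\overline{\operatorname{co}}\,}

\title{On Non-Asymptotic Averaging of Nonlinear Lipschitz Control Systems:\\ A Criterion of Kalman Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaitsgory and Shvartsman proved that, if the fast subsystem of a two time scale control system is linear and controllable and the slow velocity is bounded and Lipschitz, then the slow trajectories are dense in the solution set of a differential inclusion for every value of the time scale parameter. We treat nonlinear, fully coupled systems with unbounded velocities, assuming only a Lipschitz condition in the state that is uniform in the control. We prove density under an explicit condition on a finite chain of subspaces. This condition is necessary and sufficient for density to hold on all time intervals with all boundary values of the fast variable. It is also necessary and sufficient for density to hold whenever a slow variable with bounded Lipschitz velocity is added. When it fails, the chain identifies the largest part of the fast state that can be averaged out in this sense.
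\end{abstract}

\noindent\textbf{Keywords:} averaging, singular perturbations, relaxation, small-time controllability

\noindent\textbf{AMS Subject Classification:} 34C29, 34A60, 34E15, 93B05

\section{Introduction and the main results}

The subject of this paper is the control system
\begin{align}
\ve\,\dot y(t)&=f(u(t),y(t),z(t)),\qquad y(0)=y_0,\label{fast}\\
\dot z(t)&=g(u(t),y(t),z(t)),\qquad z(0)=z_0,\label{slow}
\end{align}
in which $y\in\R^m$, $z\in\R^n$, the control takes values in an arbitrary nonempty set $U$, and $\ve>0$ need not be small. We write $x=(y,z)$ and use Euclidean norms. The only standing assumption is
\begin{equation}\label{Lip}
\|f(u,x')-f(u,x'')\|+\|g(u,x')-g(u,x'')\|\le L\|x'-x''\|\qquad\forall\,u\in U,\ x',x''\in\R^{m+n}.
\end{equation}
A solution is an absolutely continuous pair $(y(\cdot),z(\cdot))$ that satisfies the equations almost everywhere with some $U$-valued function $u(\cdot)$. The controls we construct are piecewise constant, with finitely many switchings. The results therefore hold in any class of controls that contains these, for instance the measurable ones.

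For small $\ve$, system \eqref{fast}--\eqref{slow} is singularly perturbed, with fast variable $y$ and slow variable $z$ (see \cite{KKO}). Under suitable controllability or stability hypotheses, the averaging method describes the limits of its slow trajectories as $\ve\to0$ by a differential inclusion \cite{Gai,Gra,QW}.

Gaitsgory and Shvartsman \cite{GS} found a case in which no passage to the limit is needed. In addition to \eqref{Lip}, they assume that $U=\R^k$, that $g$ is bounded, and that $f=Ay+Bu$ with
\begin{equation}\label{rank}
\operatorname{rank}[B,AB,\dots,A^{m-1}B]=m .
\end{equation}
They prove that, for every $\ve>0$, the slow trajectories are dense among the solutions of
\begin{equation}\label{DI}
\dot z(t)\in V(z(t)),\quad z(0)=z_0,\qquad\text{where}\quad V(z):=\cco g(U,\R^m,z).
\end{equation}
We remove the linearity of $f$, its independence of $z$, the boundedness of $g$ and the restriction on $U$. We replace \eqref{rank} by a condition that is exact throughout the class \eqref{Lip}.

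If $g$ is unbounded, the absolutely continuous solutions of \eqref{DI} need not form a closed set (take $g=u\in\R$), so we use an integral form of the inclusion. Let
\[
\sigma(p,z):=\sup_{u\in U,\ y\in\R^m}p\cdot g(u,y,z)
\]
be the support function of $V(z)$. By \eqref{Lip}, the set $P:=\{p:\sigma(p,z)<\infty\}$ does not depend on $z$, and $\sigma(p,\cdot)$ is Lipschitz with constant $L\|p\|$ for $p\in P$. A continuous function $z:[0,T]\to\R^n$ with $z(0)=z_0$ is a \emph{generalized solution} of \eqref{DI} if
\begin{equation}\label{gen}
p\cdot(z(t)-z(s))\le\int_s^t\sigma(p,z(r))\,dr\qquad\forall\,p\in P,\ \ 0\le s\le t\le T .
\end{equation}
We write $\Z_T$ for the set of generalized solutions. Its absolutely continuous elements are exactly the usual solutions of \eqref{DI}, and for bounded $g$ it has no others (see Lemma \ref{L-chat}). In the setting of \cite{GS} it is thus the solution set used there.

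Let $\Z_T(\ve)$ consist of the $z$-components of the solutions of \eqref{fast}--\eqref{slow} on $[0,T]$, and let $\Z_T(\ve,y_T)$ consist of those obtained under the additional constraint $y(T)=y_T$. All these functions satisfy \eqref{gen}, which is preserved under uniform limits. Hence, with $\cl$ denoting uniform closure,
\begin{equation}\label{incl}
\cl\Z_T(\ve,y_T)\subset\cl\Z_T(\ve)\subset\Z_T .
\end{equation}

To formulate the criterion, associate with a subspace $H\subset\R^m$ the cone
\begin{equation}\label{K}
K(H):=\Big\{\xi\in H^\perp:\ \sup_{u\in U,\ h\in H}\big[\xi\cdot f(u,h,0)+\eta\cdot g(u,h,0)\big]<\infty\ \text{ for some }\eta\in\R^n\Big\},
\end{equation}
and define the subspaces
\begin{equation}\label{chain}
H_0:=\{0\},\qquad H_{j+1}:=K(H_j)^\perp .
\end{equation}
They do not depend on $\ve$. They increase, because $K(H)\subset H^\perp$, and the sequence is constant from its first repetition on. In particular, $H_{m+1}=H_m$.

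\begin{theorem}\label{T1}
Under assumption \eqref{Lip}, the following statements are equivalent.
\begin{itemize}
\item[(a)] $H_m=\R^m$.
\item[(b)] For all $\ve>0$, $T>0$, $y_0,y_T\in\R^m$ and $z_0\in\R^n$,
\[
\cl\Z_T(\ve,y_T)=\cl\Z_T(\ve)=\Z_T .
\]
\item[(c)] For every bounded Lipschitz function $q:\R^m\to\R$, the system obtained by adding to \eqref{fast}--\eqref{slow} the slow variable
\begin{equation}\label{extra}
\dot\zeta(t)=q(y(t)),\qquad\zeta(0)=0,
\end{equation}
satisfies $\cl\Z_T(\ve)=\Z_T$ for all $\ve,T,y_0,z_0$. (Both sets now refer to the slow variable $(z,\zeta)$.)
\end{itemize}
Moreover, if (a) fails, then there is a single $q$ for which the equality in (c) fails for every choice of $\ve,T,y_0,z_0$.
\end{theorem}

The proof is in Section \ref{S2}. Condition (a) is not necessary for the bare equality $\cl\Z_T(\ve)=\Z_T$ with one fixed $g$, as $g=0$ shows. This is why the converse involves a terminal condition or an extra variable.

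Our second theorem applies whether or not (a) holds. Fix $\ve$ and a subspace $H\subset\R^m$, and let $\pi$ be the orthogonal projection onto $H^\perp$. Regard $y-\pi y\in H$ as the fast variable and $(w,z):=(\pi y,z)$ as the slow one. This gives another system of the form \eqref{fast}--\eqref{slow}, which we call the \emph{$H$-splitting}. Its inclusion \eqref{DI} is
\begin{equation}\label{red}
(\dot w,\dot z)\in\cco\big\{\big(\ve^{-1}\pi f(u,w+h,z),\ g(u,w+h,z)\big):u\in U,\ h\in H\big\},
\end{equation}
with the initial value $(\pi y_0,z_0)$.

\begin{theorem}\label{T2}
Under assumption \eqref{Lip}, $H_m$ is the largest subspace $H$ for which the $H$-splitting satisfies condition (a). Consequently, for every $\ve,T,y_0,z_0$:
\begin{itemize}
\item[(i)] if $H=H_m$, the uniform closure of the set of pairs $(\pi y(\cdot),z(\cdot))$ generated by \eqref{fast}--\eqref{slow} equals the set of generalized solutions of \eqref{red};
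\item[(ii)] if $H\not\subset H_m$, the corresponding equality fails after a suitable variable \eqref{extra} is added.
\end{itemize}
\end{theorem}

This theorem is also proved in Section \ref{S2}. The next corollary contains the theorem of \cite{GS} as the case in which $f_0=0$ and $g$ is bounded.

\begin{corollary}\label{C1}
Let $U=\R^k$ and $f=Ay+Bu+f_0(u,y,z)$. Assume \eqref{Lip} and
\begin{equation}\label{sub}
\liminf_{r\to\infty}\frac{\|f_0(ru,ry,0)\|+\|g(ru,ry,0)\|}{r}=0\qquad\forall\,(u,y)\in\R^k\times\R^m .
\end{equation}
Then \eqref{rank} implies (a), (b) and (c). If $f_0$ is bounded, \eqref{rank} is equivalent to them.
\end{corollary}

\begin{proof}
Let $\xi\in K(H)$, $u\in\R^k$ and $h\in H$. Evaluate the bracket in \eqref{K} at $(ru,rh)$, divide by $r$ and use \eqref{sub}. This gives $\xi\cdot(Ah+Bu)\le0$, and the same holds for $(-u,-h)$. Thus $K(H)\subset(H+AH+B\R^k)^\perp$. For bounded $f_0$ the opposite inclusion follows by taking $\eta=0$. By induction, $H_j$ contains the range of $[B,\dots,A^{j-1}B]$, and equals it when $f_0$ is bounded.
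\end{proof}

REMARK I. The growth condition \eqref{sub} is sharp. Let $f=Ay+Bu$ and let $\lambda>0$ be arbitrarily small. Taking $\eta$ large and negative in \eqref{K}, one finds $H_m=\{0\}$ for $g=\lambda\|u\|$ and $H_m=B\R^k$ for $g=\lambda\|y\|$. So linear growth in either variable can destroy (b) and (c) even though \eqref{rank} holds. Rapid growth need not do so: for scalar $f=u$, condition (a) holds with $g=u^3$, although it fails with $g=u^2$.

\medskip
REMARK II. No linear part is needed in $f$. Assume \eqref{Lip}, let $g$ be bounded and $U=\R$, and let the components of $f$ have the triangular form $f_i(y_1,\dots,y_{i+1},z)$, where $y_{m+1}:=u$. Then (a) holds if and only if each function $s\mapsto f_i(0,\dots,0,s,0)$ is unbounded both above and below. Indeed, if $H_j$ is spanned by the last $j$ coordinate vectors, the only term of $\xi\cdot f$ in \eqref{K} that can vary is the one containing $f_{m-j}$.

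\medskip
REMARK III. The uniformity in $u$ required in \eqref{Lip} cannot be dropped. For $U=\R$, $f=(y_2+zu,\,u)$ and $g=1$ we have $H_2=\R^2$, and \eqref{rank} holds for every frozen $z$. Yet for $\ve=1$ the quantity $y_1-zy_2$ is conserved, so (b) is false.

\medskip
REMARK IV. Several ingredients have precedents. For $f=Ay+Bu$ and $g=Cy+Du$, recursion \eqref{chain} reads
\[
H_{j+1}=H_j+\{Ah+Bu:\ h\in H_j,\ Ch+Du=0\},
\]
so $H_m$ is the strongly reachable subspace of Hautus and Silverman \cite{HS}. Related tests for linear systems with constrained controls are due to Bianchini \cite{Bia} and Veliov \cite{Vel}. Treating as controls those state variables that can be moved instantaneously is the idea behind Gurman's derived systems \cite{Gur}. Our steering argument uses the saturation method of Jurdjevic and Kupka \cite{JK}, followed by a topological step in the spirit of Agrachev and Sarychev \cite{AS}. Lemma \ref{L-chat} is the usual chattering argument of relaxation theory \cite{AC}.

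Sufficient conditions for global controllability of a single system are known for sublinear perturbations of linear systems \cite{Dau}, for triangular systems \cite{KP} and, in terms of Lie brackets, for smooth affine systems (see \cite{BP} for a recent one). The threshold \eqref{sub} parallels the observation of Douady and Peetre \cite{Pee} that a function and its derivatives decouple in $L^p$ for $p<1$. What we add is one test that is both sufficient and necessary, in the sense of Theorem \ref{T1}, for all coupled systems satisfying \eqref{Lip}.

\medskip
We close this section with a consequence for optimal control. Let $G:\R^n\to\R$ be continuous. Write $G^*_\ve$ and $G^*_\ve(y_T)$ for the infima of $G(z(T))$ over $\Z_T(\ve)$ and $\Z_T(\ve,y_T)$. Write $G^*$ for its infimum over the solutions of \eqref{slow} alone, with $y(\cdot)$ treated as a second control.

\begin{corollary}
If \eqref{Lip} holds and $H_m=\R^m$, then $G^*_\ve(y_T)=G^*_\ve=G^*$ for all $\ve>0$ and $y_T\in\R^m$.
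\end{corollary}

\begin{proof}
Each of the three feasible sets contains $\Z_T(\ve,y_T)$ and is contained in $\Z_T$. By Theorem \ref{T1} they have the same closure.
\end{proof}

\section{Proof of the Main Results}\label{S2}

Theorem \ref{T1} rests on a dichotomy expressed by the first two lemmas. Under (a), the fast variable can be moved anywhere in a short time while the slow one stays almost still. Otherwise there is a direction in which this is impossible.

\begin{lemma}\label{L-steer}
Suppose that $H_m=\R^m$, and let $\ve,\rho,\delta>0$. There is $\theta_0>0$ with the following property. If $0<\theta\le\theta_0$, $\|(y',z')\|\le\rho$ and $\|y''\|\le\rho$, then for some piecewise constant control the solution starting at $(y',z')$ satisfies
\[
y(\theta)=y'',\qquad\max_{t\in[0,\theta]}\|z(t)-z'\|\le\delta .
\]
\end{lemma}

We postpone the proof until the theorems have been derived.

\begin{lemma}\label{L-obs}
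Suppose that $H_m\ne\R^m$. There is a unit vector $\xi\in\R^m$ with the following property. For all $\ve,\rho>0$ there is $C>0$ such that
\begin{equation}\label{obs}
\xi\cdot(y(t)-y(s))\le C\big(t-s+\|z(t)-z(s)\|\big)
\end{equation}
for every solution on an interval $[s,t]$ with $t-s\le1/C$, $\|y(s)\|\le\rho$, $\|y(t)\|\le\rho$ and $\max_{[s,t]}\|z\|\le\rho$.
\end{lemma}

\begin{proof}
Let $H=H_m$ and let $\pi$ be the orthogonal projection onto $H^\perp$. Since $K(H)^\perp=H$, the cone $K(H)$ spans $H^\perp\neq\{0\}$. Choose a basis $\xi_1,\dots,\xi_\mu$ of $H^\perp$ consisting of unit vectors from $K(H)$. Let $\eta_i$ be corresponding vectors in \eqref{K}, and let $c_i$ be the corresponding suprema. For a solution as in the statement, put
\[
\varphi_i(r):=\ve\,\xi_i\cdot y(r)+\eta_i\cdot z(r),\qquad\Phi:=\max_i\max_{r\in[s,t]}|\varphi_i(r)| .
\]
Comparing the values of $f$ and $g$ at $(y,z)$ and at $(y-\pi y,0)$, we obtain, almost everywhere,
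\[
\dot\varphi_i=\xi_i\cdot f(u,y,z)+\eta_i\cdot g(u,y,z)\le c_i+L(1+\|\eta_i\|)(\|\pi y\|+\rho).
\]
The function $w\mapsto\max_i|\xi_i\cdot w|$ is a norm on $H^\perp$, and $\ve|\xi_i\cdot\pi y|\le\Phi+\rho\|\eta_i\|$. Hence
\begin{equation}\label{oneside}
\dot\varphi_i\le C_1(1+\Phi),\qquad i=1,\dots,\mu,
\end{equation}
with $C_1>0$ independent of the solution and of the interval.

This bound is one-sided, so we integrate it from both ends. For $r\in[s,t]$,
\[
\varphi_i(t)-C_1(t-s)(1+\Phi)\le\varphi_i(r)\le\varphi_i(s)+C_1(t-s)(1+\Phi).
\]
It follows that $\Phi\le C_2+C_1(t-s)(1+\Phi)$, where $C_2:=\rho(\ve+\max_i\|\eta_i\|)$. If $C_1(t-s)\le1/2$, then $1+\Phi\le2(1+C_2)$, and \eqref{oneside} gives
\[
\varphi_1(t)-\varphi_1(s)\le2C_1(1+C_2)(t-s).
\]
This implies \eqref{obs} with $\xi=\xi_1$ and a sufficiently large $C\ge2C_1$.
\end{proof}

\begin{lemma}\label{L-chat}
Let $z(\cdot)\in\Z_T$. Then $\dot z(t)\in V(z(t))$ at every $t\in(0,T)$ where the derivative exists, and $z(\cdot)$ is Lipschitz if $g$ is bounded. For any $\gamma>0$ there are piecewise constant functions $\bar u:[0,T]\to U$ and $\bar y:[0,T]\to\R^m$ such that
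\begin{equation}\label{defect}
\max_{t\in[0,T]}\Big\|z(t)-z_0-\int_0^tg(\bar u(r),\bar y(r),z(r))\,dr\Big\|\le\gamma .
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega$ be the modulus of continuity of $z(\cdot)$. Since $V(z)$ is closed and convex,
\[
\operatorname{dist}(v,V(z))=\sup\{p\cdot v-\sigma(p,z):\ p\in P,\ \|p\|\le1\}.
\]
Together with \eqref{gen} and the Lipschitz property of $\sigma$, this gives
\begin{equation}\label{quot}
\operatorname{dist}\Big(\frac{z(t)-z(s)}{t-s},\,V(z(s))\Big)\le L\,\omega(t-s),\qquad 0\le s<t\le T.
\end{equation}
The first two assertions follow.

Let $\Delta=T/N$ with $N$ a positive integer, and let $t_l=l\Delta$. By \eqref{quot}, there are finite convex combinations $v_l=\sum_i\lambda_{li}\,g(u_{li},y_{li},z(t_l))$ such that
\[
\Big\|v_l-\frac{z(t_{l+1})-z(t_l)}{\Delta}\Big\|\le L\omega(\Delta)+\Delta .
\]
Divide $[t_l,t_{l+1}]$ into equal parts. On each part let $(\bar u,\bar y)$ take the values $(u_{li},y_{li})$ in turn, for the fractions $\lambda_{li}$ of its length. The function
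\[
t\mapsto\int_{t_l}^t\big[g(\bar u(r),\bar y(r),z(t_l))-v_l\big]\,dr
\]
vanishes at the endpoints of all parts. If the parts are short enough, its norm is at most $\Delta$ on $[t_l,t_{l+1}]$. Replacing $z(t_l)$ by $z(r)$ changes the integrand by at most $L\omega(\Delta)$. Also, $z(\cdot)$ differs from its piecewise linear interpolant by at most $\omega(\Delta)$. The left side of \eqref{defect} is therefore at most
\[
\omega(\Delta)+\Delta+T\big(2L\omega(\Delta)+\Delta\big),
\]
which tends to zero as $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{(a) implies (b).} In view of \eqref{incl}, we have to approximate a given $z(\cdot)\in\Z_T$ by elements of $\Z_T(\ve,y_T)$. Take $\gamma>0$ with $(3+LT)e^{LT}\gamma\le1$, and take $\bar u,\bar y$ from Lemma \ref{L-chat}. Put
\[
\rho:=\|y_0\|+\|y_T\|+\max_t\|\bar y(t)\|+\max_t\|z(t)\|+2 .
\]
Let $M$ bound $\|f(u,x)\|$ and $\|g(u,x)\|$ for $\|x\|\le\rho$ and for the finitely many values $u$ of $\bar u$. Choose a partition $0=s_0<\dots<s_J=T$ such that $(\bar u,\bar y)$ has a constant value $(u_i,a_i)$ on $(s_i,s_{i+1})$ and
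\begin{equation}\label{mesh}
M(s_{i+1}-s_i)<\ve\gamma,\qquad i=0,\dots,J-1 .
\end{equation}
Put $\delta:=\gamma/(J+1)$ and take $\theta_0$ from Lemma \ref{L-steer}. Fix $\theta\in(0,\theta_0]$ with $M\theta\le\delta$ and $2\theta<\min_i(s_{i+1}-s_i)$.

We construct a solution $(y_\ve,z_\ve)$ from left to right. On $[s_i,s_i+\theta]$ we use Lemma \ref{L-steer} to bring $y_\ve$ to $a_i$, and on $[T-\theta,T]$ we use it to bring $y_\ve$ to $y_T$. These are the $J+1$ \emph{steering intervals}. On the remaining \emph{holding intervals} we apply $\bar u$. We claim that Lemma \ref{L-steer} is applicable each time, and that
\begin{equation}\label{hold}
\|y_\ve(t)-\bar y(t)\|\le\gamma\quad\text{on the holding intervals.}
\end{equation}

The lemma applies at $t=0$. Suppose that the construction has been carried out on $[0,t^*]$ and that \eqref{hold} is valid there. The integral of $\dot z_\ve-g(\bar u,\bar y,z)$ over a steering interval, or over an initial part of one, has norm at most $\delta+M\theta\le2\delta$. On the holding intervals this integrand has norm at most $L(\gamma+\|z_\ve-z\|)$. By \eqref{defect},
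\[
\|z_\ve(t)-z(t)\|\le3\gamma+LT\gamma+L\int_0^t\|z_\ve(r)-z(r)\|\,dr,\qquad t\le t^*,
\]
and Gronwall's inequality gives
\begin{equation}\label{close}
\|z_\ve(t)-z(t)\|\le(3+LT)e^{LT}\gamma\le1,\qquad t\le t^* .
\end{equation}
Hence $\|(y_\ve,z_\ve)\|\le\rho$ on the holding intervals up to time $t^*$, and $\|\dot y_\ve\|\le M/\ve$ there. Each holding interval begins with $y_\ve=\bar y$, so by \eqref{mesh} the inequality in \eqref{hold} is strict up to $t^*$. Thus there is no first time at which it becomes an equality. Each holding interval therefore ends at a state of norm at most $\rho$, where Lemma \ref{L-steer} applies again. This proves the claim.

We obtain $z_\ve\in\Z_T(\ve,y_T)$ satisfying \eqref{close} on $[0,T]$. As $\gamma$ can be arbitrarily small, (b) follows.

\emph{(a) implies (c).} Adding a bounded component to $g$ does not change the cones \eqref{K}. So the extended system satisfies (a), and hence (b).

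\emph{If (a) fails, so does (b).} Take $\xi$ from Lemma \ref{L-obs}, fix $u_*\in U$ and $\ve,y_0,z_0$, and put $y_T=y_0+\xi$. Let $\bar z$ solve $\dot z=g(u_*,0,z)$, $z(0)=z_0$, on $[0,1]$. Its restriction to $[0,T]$ belongs to $\Z_T$. Let $C$ correspond to $\rho=\|y_0\|+\max\|\bar z\|+1$. If (b) held, passing to the limit in \eqref{obs} would give
\[
1\le C\big(T+\|\bar z(T)-z_0\|\big)\qquad\text{for all }0<T\le\min\{1,1/C\}.
\]
This is false for small $T$.

\emph{If (a) fails, so does (c), for all data.} With the same $\xi$, and with $a^+:=\max\{a,0\}$, define
\[
q(y):=(1-\|y-2\xi\|)^+-(1-\|y+2\xi\|)^+ .
\]
Fix any $\ve,T,y_0,z_0$. Let $\bar y=-2\xi$ on $[0,T/2)$ and $\bar y=2\xi$ on $[T/2,T]$. Let $(\bar z,\bar\zeta)$ solve \eqref{slow} and \eqref{extra} with $u=u_*$ and $y=\bar y$. This pair solves the inclusion of the extended system, and $\bar\zeta(t)=|t-T/2|-T/2$.

Suppose that $(z^\nu,\zeta^\nu)\to(\bar z,\bar\zeta)$ uniformly for some solutions $(y^\nu,z^\nu,\zeta^\nu)$ of the extended system. Let $C$ correspond to $\rho=3+\max\|\bar z\|$, and let $0<2\theta\le\min\{T,1/C\}$. For large $\nu$, the increment of $\zeta^\nu$ is negative over $[T/2-\theta,T/2]$ and positive over $[T/2,T/2+\theta]$. These intervals therefore contain points $s_\nu$ and $t_\nu$, respectively, with $q(y^\nu(s_\nu))<0<q(y^\nu(t_\nu))$. This means that
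\[
\|y^\nu(s_\nu)+2\xi\|<1,\qquad\|y^\nu(t_\nu)-2\xi\|<1,
\]
so $\xi\cdot(y^\nu(t_\nu)-y^\nu(s_\nu))\ge2$. Apply \eqref{obs} on $[s_\nu,t_\nu]$ and let $\nu\to\infty$. We get $2\le C(2\theta+\omega(2\theta))$, where $\omega$ is the modulus of continuity of $\bar z$. This is false for small $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\pi'$ be the orthogonal projection onto $H$. The $H$-splitting has the fast right-hand side $\pi'f$ and the slow right-hand side $(\ve^{-1}\pi f,g)$. These satisfy \eqref{Lip} with another constant. Mark the cones and subspaces of the splitting by a tilde.

Let $S\subset H$ be a subspace. A vector $\xi\in H$ belongs to $\tilde K(S)$ exactly when $\xi+\xi'\in K(S)$ for some $\xi'\in H^\perp$; the multiplier of $\ve^{-1}\pi f$ is then $\ve\xi'$. Thus $\tilde K(S)=\pi'K(S)$. Taking orthogonal complements within $H$, we find
\[
\tilde H_{j+1}=H\cap K(\tilde H_j)^\perp .
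\]
Since $S\subset S'$ implies $K(S)^\perp\subset K(S')^\perp$, induction gives $\tilde H_j\subset H_j$ for all $j$. If $H=H_m$, it gives $\tilde H_j=H_j$.

Condition (a) for the splitting means that $\tilde H_m=H$. It therefore holds for $H=H_m$, and in general it forces $H\subset H_m$. Assertions (i) and (ii) now follow from Theorem \ref{T1} applied to the splitting. (The proof of that theorem includes the case of a zero-dimensional fast variable.)
\end{proof}

\begin{proof}[Proof of Lemma \ref{L-steer}]
Write the system as $\dot x=F(u,x)$, where $F:=(f/\ve,g)$ is Lipschitz in $x$ with constant $\Lambda:=L\max\{1,1/\ve\}$. Identify $h\in\R^m$ with $(h,0)\in\R^{m+n}$, and put $\B_\rho:=\{x:\|x\|\le\rho\}$.

A \emph{program} on a compact set $E$ is a finite list of values $u_i\in U$ and continuous functions $\tau_i:E\to[0,\infty)$. To run it with the parameter $v\in E$ is to apply the values $u_i$ in turn, for the times $\tau_i(v)$. Its duration is $\tau(v):=\sum_i\tau_i(v)$. The final state is given by a composition of flows of Lipschitz vector fields, so it is continuous in $v$.

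Call a subspace $H\subset\R^m$ \emph{free} if, for every radius $\rho>0$ and accuracy $\delta>0$, there is a program on $H\cap\B_\rho$ such that
\begin{equation}\label{free}
\tau(v)\le\delta,\qquad\|x(\tau(v))-x(0)-v\|\le\delta,\qquad\max_{t\le\tau(v)}\|z(t)-z(0)\|\le\delta
\end{equation}
for all $v\in H\cap\B_\rho$ and all $x(0)\in\B_\rho$. The subspace $\{0\}$ is free, by the empty program. In Steps 1--3 we show that if $H$ is free, then so is $H':=K(H)^\perp$. We may assume that $H'\ne\{0\}$. Fix $\rho,\delta>0$, put $E:=H'\cap\B_\rho$, and choose $\gamma\in(0,1]$ with
\begin{equation}\label{gamma}
\Lambda\gamma\le\tfrac12,\qquad2\gamma+\Lambda\gamma(4\rho+4)\le\tfrac\delta2 .
\end{equation}

\emph{Step 1: a representation of the displacement.} We claim that there are pairs $(u_i,h_i)\in U\times H$, $i=1,\dots,\kappa$, and continuous functions $s_i:E\to(0,\infty)$ and $c:E\to H$ such that, for all $v\in E$,
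\begin{equation}\label{repr}
\sum_is_i(v)\le\gamma,\qquad\|d(v)-v\|\le\gamma,\qquad\text{where }\ d(v):=\sum_is_i(v)F(u_i,h_i)+c(v).
\end{equation}

Let $W$ be the closure of $\operatorname{co}F(U,H)+H$. If a linear functional $(\xi,\eta)$ is bounded above on $W$, then $\xi\in H^\perp$, and $\xi\in K(H)$ with the multiplier $\ve\eta$. Such a functional vanishes on $H'$. Since $W$ is the intersection of the closed half-spaces containing it, $W+H'=W$.

Fix $w_0\in W$. For $b\in H'$ and $R>0$, the point $w_0+Rb$ lies in $W$, and hence within distance $1$ of a point of $\operatorname{co}F(U,H)+H$. Dividing by $R$, we see that $b$ is within $(1+\|w_0\|)/R$ of a finite sum
\[
\sum_is_iF(u_i,h_i)+c,\qquad s_i\ge0,\quad\sum_is_i=1/R,\quad h_i,c\in H .
\]
Choose such a sum for each of the vectors $\pm b_j$, where $\{b_j\}$ is an orthonormal basis of $H'$. Multiply these sums by the weights $(\pm b_j\cdot v)^+$ and add them. The weights are continuous in $v$ and their total is at most $m\rho$. For large $R$ we obtain \eqref{repr} with $\gamma/2$ in place of $\gamma$ and with $s_i\ge0$. Adding a small positive constant to each $s_i$ proves the claim.

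\emph{Step 2: a motion with jumps in $H$.} Choose a positive integer $N$ such that
\begin{equation}\label{N}
\frac1N\Big(\sum_is_i(v)\|F(u_i,h_i)\|+\|c(v)\|\Big)\le\gamma\qquad\forall\,v\in E .
\end{equation}
Given $v\in E$ and a starting point $x^0\in\B_\rho$, repeat the following cycle $N$ times. For $i=1,\dots,\kappa$ in turn, jump by $h_i$, apply $u_i$ for the time $s_i(v)/N$, and jump by $-h_i$. Then end the cycle by jumping by $c(v)/N$. The whole motion takes time at most $\gamma$.

Let $\tilde x(t)$ be the state of this motion with $h_i$ subtracted during the $i$-th stage of each cycle. Then $\tilde x(0)=x^0$, $\dot{\tilde x}=F(u_i,\tilde x+h_i)$ during that stage, and $\tilde x$ jumps only at the ends of cycles, by $c(v)/N$. Its value after the last jump is the final state. Let $\psi(t)$ start at $0$, satisfy $\dot\psi=F(u_i,h_i)$ during the same stages, and have the same jumps as $\tilde x$.

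After $l$ cycles, $\psi=(l/N)d(v)$. By \eqref{N}, $\psi$ moves by at most $\gamma$ during a cycle. Since $v$ has zero $z$-component, \eqref{repr} shows that $\|\psi\|\le\rho+2$ and that the $z$-component of $\psi$ has norm at most $2\gamma$. The Lipschitz condition gives
\[
\|\tilde x(t)-x^0-\psi(t)\|\le\Lambda\int_0^t\|\tilde x(r)\|\,dr\le\Lambda\gamma\sup\|\tilde x\| .
\]
As $\Lambda\gamma\le1/2$, it follows that $\sup\|\tilde x\|\le4\rho+4$, and then that
\[
\|\tilde x(t)-x^0-\psi(t)\|\le\Lambda\gamma(4\rho+4).
\]
This bound does not involve the sizes of $h_i$, $c(v)$ or $F(u_i,h_i)$. By \eqref{gamma}, the motion takes time at most $\delta/2$, ends within $\delta/2$ of $x^0+v$, and keeps its $z$-component within $\delta/2$ of the initial one.

\emph{Step 3: removal of the jumps.} The motion has $J:=N(2\kappa+1)$ jumps. Put
\[
\rho_1:=4\rho+5+\max_i\|h_i\|+\max_{v\in E}\|c(v)\| .
\]
Every jump vector belongs to $H\cap\B_{\rho_1}$, and every jump starts in $\B_{\rho_1-1}$. Choose $\beta>0$ with $J\beta e^{\Lambda\gamma}\le\min\{1,\delta/2\}$. Since $H$ is free, it has a program of radius $\rho_1$ and accuracy $\beta$. Replace each jump by a run of this program, with the jump vector as the parameter. The resulting list of control values does not depend on $v$, and the times are continuous in $v$. We have thus obtained a program on $E$, of duration at most $\gamma+J\beta\le\delta$.

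Compare its trajectory with the motion of Step 2. After $l$ jumps, and at time $t$ of that motion, the corresponding states differ by at most $l\beta e^{\Lambda t}\le1$. This follows by induction along the motion. Applying the same constant control for a time $s$ multiplies the difference by at most $e^{\Lambda s}$. If the bound holds just before a jump, the true state lies in $\B_{\rho_1}$, so the replacing run adds at most $\beta$ to the difference.

During each replacing run, the true $z$-component moves by at most $\beta$. The final state and the $z$-component therefore acquire additional errors of at most $J\beta e^{\Lambda\gamma}\le\delta/2$. Together with Step 2, this gives \eqref{free} on $E$. Hence $H'$ is free.

\emph{Step 4: exact steering.} By induction, $H_m=\R^m$ is free. Let $\rho$ and $\delta$ now be as in the statement of the lemma. We may assume that $\delta\le1$. Fix $u_*\in U$, and choose $\theta_0$ so that the constant control $u_*$ moves every point of $\B_\rho$ by at most $\delta/2$ during $[0,\theta_0]$.

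Given $\theta\in(0,\theta_0]$, take a program for $\R^m$ of radius $2\rho+1$ and accuracy $\min\{\theta,\delta/2\}$. For $v\in\R^m$ with $\|v\|\le2\rho+1$, start at $(y',z')$, apply $u_*$ for the time $\theta-\tau(v)$, and then run the program with the parameter $v$. This takes time exactly $\theta$ and keeps $\|z(t)-z'\|\le\delta$. The final value $Y(v)$ of the fast variable is continuous in $v$ and satisfies $\|Y(v)-y'-v\|\le1$. Consequently,
\[
\|v+y''-Y(v)\|\le\|y''-y'\|+1\le2\rho+1 .
\]
By Brouwer's theorem, the map $v\mapsto v+y''-Y(v)$ has a fixed point in the closed ball of radius $2\rho+1$ in $\R^m$. At this point $Y(v)=y''$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} A.A. Agrachev, A.V. Sarychev, Navier--Stokes equations: controllability by means of low modes forcing. J. Math. Fluid Mech. 7 (2005), 108--152.

\bibitem{AC} J.-P. Aubin, A. Cellina, \emph{Differential Inclusions}. Springer, 1984.

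\bibitem{BP} K. Beauchard, E. Pozzoli, Small-time controllability of affine systems and quadratic Lie brackets. arXiv:2611.02293 (2026).

\bibitem{Bia} R.M. Bianchini, Instant controllability of linear autonomous systems. J. Optim. Theory Appl. 39 (1983), 237--250.

\bibitem{Dau} J.P. Dauer, Nonlinear perturbations of quasi-linear control systems. J. Math. Anal. Appl. 54 (1976), 717--725.

\bibitem{Gai} V. Gaitsgory, Suboptimization of singularly perturbed control systems. SIAM J. Control Optim. 30 (1992), 1228--1249.

\bibitem{GS} V. Gaitsgory, I. Shvartsman, On averaging of a class of ``non-singularly perturbed'' control systems. arXiv preprint (2023). Journal version: Averaging of a class of singularly perturbed control systems: a non-asymptotic result. Math. Control Signals Systems 36 (2024), 661--673.

\bibitem{Gra} G. Grammel, Averaging of singularly perturbed systems. Nonlinear Anal. 28 (1997), 1851--1865.

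\bibitem{Gur} V.I. Gurman, Ni Ming Kang, Degenerate problems of optimal control. I, II. Avtomat. i Telemekh. (2011), no.~3, 36--50; no.~4, 57--70.

\bibitem{HS} M.L.J. Hautus, L.M. Silverman, System structure and singular control. Linear Algebra Appl. 50 (1983), 369--402.

\bibitem{JK} V. Jurdjevic, I. Kupka, Polynomial control systems. Math. Ann. 272 (1985), 361--368.

\bibitem{KKO} P.V. Kokotovi\'c, H.K. Khalil, J. O'Reilly, \emph{Singular Perturbation Methods in Control: Analysis and Design}. Academic Press, 1986.

\bibitem{KP} V.I. Korobov, S.S. Pavlichkov, Global properties of the triangular systems in the singular case. J. Math. Anal. Appl. 342 (2008), 1426--1439.

\bibitem{Pee} J. Peetre, A remark on Sobolev spaces. The case $0<p<1$. J. Approx. Theory 13 (1975), 218--228.

\bibitem{QW} M. Quincampoix, F. Watbled, Averaging method for discontinuous Mayer's problem of singularly perturbed control systems. Nonlinear Anal. 54 (2003), 819--837.

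\bibitem{Vel} V.M. Veliov, On the controllability of control constrained linear systems. Math. Balkanica (N.S.) 2 (1988), 147--155.

\end{thebibliography}

\end{document}
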